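\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[boxed,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nnz}{\mathbf{nnz}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{fact}{Fact}

\begin{document}
\title{Nearly Tight Dimension Bounds for Projective Clustering under Arbitrary Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A $(k,j)$-clustering divides a point set into at most $k$ parts and prescribes for each
part a dimension of at most $j$. Its cost is the sum of squared distances to the best
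affine subspaces of the prescribed dimensions. We ask how many dimensions are needed to
preserve the cost of every such clustering within $1\pm\epsilon$. The embedding may depend
on the data in any way, and a nonnegative constant may be added to all costs. Let $r=j+1$.
For $k\ge2$ and $\epsilon$ below an absolute constant, we show that the worst-case answer is
\[
\min\left\{kr+r\sqrt{k}/\epsilon,\ \ r^2/\epsilon^2\right\}
\]
up to a factor $O(1+(\log k)/r)$. We determine it up to a constant factor when
$r\ge\log k$, and also when $k\ge(r/\epsilon^2)^2$. The upper bound improves the
$\lceil kr/\epsilon\rceil$ dimensions given by the SVD. It is attained by a linear map
that a randomized algorithm applies to an $n$-row matrix $A$ in time
$O(\nnz(A))+n\cdot\poly(kr/\epsilon)$. The lower bounds hold for nonlinear embeddings too.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Dimensionality reduction for clustering:}
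A common first step in clustering high dimensional data is to replace each point by a
short vector, so that every way of grouping the points keeps almost the same cost. Any
clustering algorithm can then be run on the short vectors. Two tools dominate. One is
projection on the top singular vectors of the data, and the other is random projection.
For $k$-means they need $\lceil k/\epsilon\rceil$ dimensions~\cite{CEMMP15} and
$O(\log(k/\epsilon)/\epsilon^2)$ dimensions~\cite{MMR19}, respectively. Even a tight
analysis of both tools leaves open whether a third one does better. For pairwise
distances, that question was answered by Larsen and Nelson~\cite{LN17}, who proved a lower
bound against all embeddings.

\paragraph{Projective clustering:}
In projective clustering each of the $k$ groups is described by a flat (an affine
subspace) of dimension at most $j$. The problem contains $k$-means as the case $j=0$, and
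principal component analysis as the case $k=1$. Feldman, Schmidt and Sohler~\cite{FSS13}
reduced it to $O(k(j+1)/\epsilon^2)$ dimensions with the SVD. Pratap and Sen~\cite{PS16}
obtained that bound faster, using the low-rank approximation of Sarl\'os~\cite{Sarlos06},
and asked for better dimension bounds or a matching lower bound. We answer this question,
up to a logarithmic factor, for reductions that preserve the cost of every clustering.

\subsection{Our contribution}
Let the rows of $A\in\R^{n\times d}$ be the input points. A $(k,j)$-\emph{clustering}
$\cP$ is a partition of the rows into at most $k$ parts, with a dimension
$j_l\in\{0,\dots,j\}$ attached to part $l$. We write $\cost(A,\cP)$ for the sum of squared
distances when each part is fitted by its best $j_l$-flat. An $\epsilon$-\emph{reduction}
of dimension $m$ is a matrix $B\in\R^{n\times m}$ and a number $\Delta\ge0$ such that
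\begin{equation}\label{eq:red}
\left|\cost(B,\cP)+\Delta-\cost(A,\cP)\right|\le\epsilon\,\cost(A,\cP)
\quad\text{for every $(k,j)$-clustering }\cP.
\end{equation}
No other relation between $A$ and $B$ is required. Let $m^*(k,j,\epsilon)$ be the least
$m$ such that every matrix $A$, of any size, has an $\epsilon$-reduction of dimension $m$.
Throughout the paper,
\[
k\ge2,\qquad j\ge0,\qquad r=j+1,\qquad q=r(r+\ln k).
\]

\begin{theorem}\label{thm:upper}
Let $A\in\R^{n\times d}$ and $\epsilon\in(0,1)$. There is a randomized algorithm whose
output $B$ is a linear image of $A$, has
\[
O\left(\min\left\{kr+\frac{\sqrt{kq}}{\epsilon},\ \frac{q}{\epsilon^2}\right\}\right)
\]
columns, and with probability at least $9/10$ is an $\epsilon$-reduction with $\Delta=0$.
Its running time is $O(\nnz(A))+n\cdot\poly(kr/\epsilon)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ such that for $0<\epsilon\le\epsilon_0$,
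\[
m^*(k,j,\epsilon)=\Omega\left(\min\left\{kr+\frac{r\sqrt k}{\epsilon},\
\frac{r^2}{\epsilon^2}\right\}\right).
\]
If also $k\ge(r/\epsilon^2)^2$, then $m^*(k,j,\epsilon)=\Omega(q/\epsilon^2)$.
\end{theorem}

\begin{remark}
The bounds differ by a factor $O(1+(\ln k)/r)$. They agree up to constants if $r\ge\ln k$
or $k\ge(r/\epsilon^2)^2$. Apart from this factor, there are three regimes:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
number of flats & $k\le1/\epsilon^2$ & $1/\epsilon^2\le k\le r/\epsilon^2$ & $k\ge r/\epsilon^2$\\
\hline
$m^*(k,j,\epsilon)$ & $r\sqrt k/\epsilon$ & $kr$ & $r^2/\epsilon^2$\\
\hline
\end{tabular}
\end{center}
Thus the SVD bound $\lceil kr/\epsilon\rceil$ is optimal among all embeddings for constant
$k$, but it loses a factor of about $\sqrt k$ across the first regime. In the last regime
a quadratic dependence on $j$ is unavoidable.
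\end{remark}

\begin{remark}
If $B$ is an $\epsilon$-reduction, then a $\gamma$-approximate clustering of $B$ is a
$\gamma\frac{1+\epsilon}{1-\epsilon}$-approximate clustering of $A$.
Theorem~\ref{thm:upper} also holds when the parts are fitted by linear subspaces.
\end{remark}

\begin{remark}\label{rem:scope}
The guarantee~\eqref{eq:red} is about clusterings of the rows, as
in~\cite{CEMMP15,MMR19}. The reductions of~\cite{FSS13,PS16} stay inside $\R^d$ and
preserve the distance to any given union of flats there. We do not improve their rank
bound for that task. Also, the proof of Theorem~\ref{thm:lower} uses the fact that parts
may be given dimensions smaller than $j$.
\end{remark}

\subsection{Related work}
Cohen \textit{et al.}~\cite{CEMMP15} studied sketches that preserve
$\|(I-\Pi)A\|_F^2$ for every orthogonal projection $\Pi$ of a given rank. A
$(k,j)$-clustering corresponds to projections of rank at most $kr$. Their results therefore
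give reductions of dimension $\lceil kr/\epsilon\rceil$ by the SVD, and $O(kr/\epsilon^2)$
by random projection. To our knowledge, the former was the best bound independent of $n$
for $j\ge1$.

For $k$-means, Becchetti \textit{et al.}~\cite{BBCGS19} and Makarychev, Makarychev and
Razenshteyn~\cite{MMR19} made the dependence on $k$ logarithmic. Kerber and
Raghvendra~\cite{KR15} showed that $\tilde O(j^2\log n/\epsilon^3)$ random dimensions
suffice for flats. Charikar and Waingarten~\cite{CW22} preserved the optimal value for one
flat with $\tilde O(j^2/\epsilon^3)$ dimensions, and for $k$ lines with
$O((k\log\log n+\log(1/\epsilon))/\epsilon^3)$ dimensions. The last three papers also treat
other powers of the distance, whereas we treat only squares.

The theorem of Larsen and Nelson~\cite{LN17} implies a lower bound of
$\Omega(\log k/\epsilon^2)$ for large $k$, which does not grow with $j$. Li, Wang and
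Woodruff~\cite{LWW19} bounded a different quantity, the number of bits in a coreset for
projective clustering.

We borrow several ideas. Splitting the input into an optimal solution and a residual
follows~\cite{CEMMP15}. A union bound over subspaces determined by few input points appears
in~\cite{KR15}. Keeping the top directions exactly and randomizing the rest is the idea
behind the trace estimator Hutch++~\cite{MMMW21}. Lemma~\ref{lem:chaos} is a bound on a
chaos process in the spirit of~\cite{KMR14}. Both lower bounds start from the inequality
between rank, trace and Frobenius norm, as do~\cite{Welch74,Alon03}.

\paragraph*{Organization of the paper:}
Section~\ref{sec:prelim} fixes notation and states the results that we cite.
Section~\ref{sec:upper} gives the algorithm and proves Theorem~\ref{thm:upper}.
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:conclusion} lists
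what remains open. Three lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
\begin{center}
\begin{tabular}{|c|l|}
\hline
\multicolumn{2}{|c|}{\bf Notations}\\
\hline
$A_S$ & the rows of $A$ indexed by $S$\\
\hline
$M[S]$ & the principal submatrix of $M$ indexed by $S$\\
\hline
$A^{(h)}$ & the SVD of $A$ truncated to rank $h$\\
\hline
$\|\cdot\|_F,\ \|\cdot\|_2,\ \|\cdot\|_*$ & Frobenius, operator and nuclear norms\\
\hline
$\langle X,Y\rangle$ & $\tr(X^TY)$\\
\hline
$\tp_j(M)$ & the sum of the $j$ largest eigenvalues of a symmetric $M$\\
\hline
$P_W,\ P_W^\perp$ & orthogonal projections on a subspace $W$ and its complement\\
\hline
$\cost_i(A)$ & the least sum of squared distances from the rows to an $i$-flat\\
\hline
$\nnz(A)$ & the number of nonzero entries of $A$\\
\hline
\end{tabular}
\end{center}
All implicit constants are absolute. Running times count arithmetic operations, with the
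usual cost $O(nd^2)$ for an SVD.

\begin{fact}\label{fact:cost}
The value $\cost_i(A)$ is the sum of the squared singular values, after the first $i$, of
the matrix $A$ with its mean row subtracted. It also equals the minimum of
$\|(I-\Pi)A\|_F^2$ over orthogonal projections $\Pi$ of rank at most $i+1$ whose range
contains the all-ones vector.
\end{fact}

\begin{fact}\label{fact:rank}
A symmetric matrix $M$ of rank at most $m$ has $\|M\|_F^2\ge(\tr M)^2/m$.
\end{fact}

\paragraph{Gaussian matrices:}
We reserve $G$ for a $d\times m$ matrix with independent $N(0,1/m)$ entries. The matrix
$\Gamma\in\R^{r\times d}$ and the vector $g\in\R^d$ have independent $N(0,1)$ entries. For a
matrix $X$ with $d$ columns, put
\[
\err(X)=\|XG\|_F^2-\|X\|_F^2 .
\]
By the Pythagorean theorem, every orthogonal projection $\Pi$ satisfies
\begin{equation}\label{eq:pyth}
\err((I-\Pi)X)=\err(X)-\err(\Pi X).
\end{equation}

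\begin{fact}[see \cite{DS01,Vershynin18}]\label{fact:gauss}
\begin{enumerate}
\item[(i)] (Sudakov--Fernique) If two centered Gaussian processes satisfy
$\E(\zeta_x-\zeta_y)^2\le\E(\zeta'_x-\zeta'_y)^2$ for all $x,y$, then
$\E\sup\zeta_x\le\E\sup\zeta'_x$.
\item[(ii)] (Chevet--Gordon) For $x$ ranging over a bounded subset of $\R^d$,
\[
\E\sup\|x^TG\|\le\sup\|x\|+m^{-1/2}\,\E\sup\langle g,x\rangle.
\]
In particular, an $a\times b$ standard Gaussian matrix has expected operator norm at most
$\sqrt a+\sqrt b$.
\item[(iii)] If $f_1,\dots,f_N$ are $L$-Lipschitz functions of a standard Gaussian vector,
then $\E\max_if_i\le\max_i\E f_i+L\sqrt{2\ln N}$.
\item[(iv)] Fix a subspace of dimension $D$. With probability at least $1-2e^{-s^2/2}$, all
its unit vectors $x$ satisfy $|\|x^TG\|-1|\le(\sqrt D+s)/\sqrt m$.
\end{enumerate}
\end{fact}

\begin{definition}[Block projections]
The class $\cF$ consists of the $n\times n$ orthogonal projections that are block diagonal
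for some partition $S_1,\dots,S_k$ of $\{1,\dots,n\}$, with each block $\Pi_l$ of rank at
most $r$. Parts may be empty.
\end{definition}

\begin{theorem}[Sparse sketch \cite{CEMMP15,MM20}]\label{thm:sparse}
One can multiply $A$ by a sparse random matrix in $O(\nnz(A))$ time, obtaining $A'$ with
$\poly(kr/\epsilon)$ columns, so that the following holds with probability $0.99$. Every
orthogonal projection $\Pi$ of rank at most $kr$ has
$\|(I-\Pi)A'\|_F^2=(1\pm\epsilon)\|(I-\Pi)A\|_F^2$.
\end{theorem}

\begin{theorem}[Row selection \cite{GS12}]\label{thm:rows}
Every matrix $Z$ has at most $2r$ rows whose span $W$ satisfies
$\|ZP_W^\perp\|_F^2\le2\|Z-Z^{(r)}\|_F^2$.
\end{theorem}

\begin{theorem}[Larsen and Nelson \cite{LN17}]\label{thm:LN}
If $(\log_2n)^{0.5001}/\sqrt n<\epsilon<1$, then there are $n$ Euclidean points for which
every map into $\R^m$ that preserves squared distances within $1\pm\epsilon$ has
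$m=\Omega(\epsilon^{-2}\log(\epsilon^2n))$.
\end{theorem}

\section{Dimensionality reduction for projective clustering}\label{sec:upper}
Algorithm~\ref{alg} keeps $h$ singular directions exactly and projects the remainder at
random. We prove that its output satisfies
\begin{equation}\label{eq:strong}
\|(I-\Pi)B\|_F^2=(1\pm\epsilon)\,\|(I-\Pi)A\|_F^2\quad\text{for all }\Pi\in\cF.
\end{equation}
The gain over general projections of rank $kr$ comes from the blocks. Each block sees only
its own rows, and the $k$ blocks must share the total squared norm.

\begin{algorithm}[ht]
\KwIn{$A\in\R^{n\times d}$, integers $k\ge2$ and $j\ge0$, and $\epsilon\in(0,1)$. Below, $C$
is a large absolute constant.}
Replace $A$ by the sketch of Theorem~\ref{thm:sparse}.\\
If $kr+\sqrt{kq}/\epsilon\le q/\epsilon^2$, set $m=\lceil C\sqrt{kq}/\epsilon\rceil$ and
$h=kr+m$. Otherwise set $m=\lceil Cq/\epsilon^2\rceil$ and $h=0$.\\
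Let $V$ hold the top $h$ right singular vectors of $A$ (all of them if there are fewer).\\
Draw $G$ with $m$ columns, and output $B=[\,AV,\ (A-A^{(h)})G\,]$.
\caption{Dimensionality reduction for $(k,j)$-clusterings.}\label{alg}
\end{algorithm}

The analysis uses two lemmas, both proved in the appendix. For a bounded set $\cX$ of
$r\times d$ matrices, define
\[
\sigma=\sup_{X\in\cX}\|X\|_2,\qquad w=\E\sup_{X\in\cX}\langle\Gamma,X\rangle,\qquad
w_1=\E\sup_{X\in\cX}\|Xg\|,
\]
and let $\xi(\cX)=\sup_{X\in\cX}|\err(X)|$.

\begin{lemma}\label{lem:chaos}
Suppose $m\ge r$ and $\cX$ is closed under left multiplication by $r\times r$ matrices of
operator norm at most one. Then $w_1\le w$, and
\[
\E\,\xi(\cX)=O\left(\frac{w}{\sqrt m}\left(\sigma+\frac{w_1}{\sqrt m}\right)\right).
\]
\end{lemma}

\begin{lemma}\label{lem:width}
Let $Z,E\in\R^{n\times d}$ and $\beta\ge\|E\|_F$. Suppose each row of $Z$ lies in one of
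$k$ linear subspaces of dimension at most $r$. Put
$\nu(S)^2=\|Z_S\|_F^2+\|E_S\|_F^2+\beta^2/k$, and let $\cX(Z,E,\beta)$ consist of $0$ and
the matrices
\[
U^T(Z+E)_S/\nu(S),\qquad\nu(S)>0,\quad U\in\R^{|S|\times r},\quad\|U\|_2\le1.
\]
These matrices have Frobenius norm at most $\sqrt2$, and $w=O(\sqrt q)$. If $Z=0$, then
also $w_1=O(\sqrt{\ln k})$.
\end{lemma}

Such sets, and their unions, have the closure property of Lemma~\ref{lem:chaos}. A
projection $\Pi_l$ of rank at most $r$ on $\R^S$ equals $UU^T$ for an admissible $U$. Hence
\begin{equation}\label{eq:block}
|\err(\Pi_l(Z+E)_S)|\le\nu(S)^2\,\xi(\cX(Z,E,\beta)).
\end{equation}

\begin{proposition}\label{prop:hybrid}
Let $m\ge C\sqrt{kq}/\epsilon$ and $h=kr+m$. Then $B=[AV,(A-A^{(h)})G]$
satisfies~\eqref{eq:strong} with probability at least $0.95$.
\end{proposition}

\begin{proof}
Let $E=A-A^{(h)}$ and $\beta=\|A-A^{(kr)}\|_F$. If $\beta=0$ then $E=0$ and there is no
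error, so assume $\beta>0$. We have
\[
\|E\|_F\le\beta,\qquad\|E\|_2^2\le\beta^2/m,\qquad
\beta\le\|(I-\Pi)A\|_F\ \text{ for all }\Pi\in\cF.
\]
Let $\cX=\cX(0,E,\beta)$. Every partition has $\sum_l\nu(S_l)^2\le2\beta^2$. So
\eqref{eq:pyth} and~\eqref{eq:block} give
\[
\left|\|(I-\Pi)B\|_F^2-\|(I-\Pi)A\|_F^2\right|=|\err((I-\Pi)E)|\le|\err(E)|+2\beta^2\xi(\cX).
\]
The right side does not depend on $\Pi$. The variable $\err(E)$ has mean zero and variance
$\frac2m\|E^TE\|_F^2\le2\beta^4/m^2$. Since $\nu(S)\ge\beta/\sqrt k$, the set $\cX$ has
$\sigma\le\sqrt{k/m}$. By Lemma~\ref{lem:width} it also has $w=O(\sqrt q)$ and
$w_1=O(\sqrt k)$. Lemma~\ref{lem:chaos} now gives $\E\,\xi(\cX)=O(\sqrt{kq}/m)$. The
expected error is thus $O(\epsilon\beta^2/C)$, and Markov's inequality finishes the proof.
\qed
\end{proof}

In the other branch, $m$ may be far below $kr$. Then $G$ can annihilate part of the span of
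the optimal flats. We show that each cluster depends, up to a controlled error, on only
$2r$ of those flats.

\begin{proposition}\label{prop:gauss}
Let $m\ge Cq/\epsilon^2$. Then $B=AG$ satisfies~\eqref{eq:strong} with probability at least
$0.95$.
\end{proposition}

\begin{proof}
Let $\Pi^*\in\cF$ minimize $\|(I-\Pi)A\|_F$. Put $Z=\Pi^*A$, $E=A-Z$ and $\beta=\|E\|_F$. The
rows of $Z$ lie in subspaces $L_1,\dots,L_k$ of dimension at most $r$. Let $\cW_s$ be the
family of sums of $s$ of these subspaces, with repetition. It has at most $k^s$ members,
each of dimension at most $sr$.

We first define three random variables that do not depend on $\Pi$. For a subspace $W$, let
$\theta(W)=\|P_W(GG^T-I)P_W\|_2$. Writing $e_i$ for row $i$ of $E$, put
\[
\theta_0=\max_{W\in\cW_{2r+1}}\theta(W),\qquad
\theta_i=\max_{W\in\cW_{2r+1}}\theta(W+\spn(e_i)),\qquad
\Theta^2=\frac{\sum_i\theta_i^2\|e_i\|^2}{\beta^2},
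\]
with $\Theta=0$ if $\beta=0$. Fact~\ref{fact:gauss}(iv) and a union bound give
$\E\theta_i^2=O(q/m)$ for each $i\ge0$. Next let
\[
\cX=\bigcup_{W\in\cW_{2r}}\cX(ZP_W^\perp,EP_W^\perp,\beta).
\]
By Lemma~\ref{lem:width} and Fact~\ref{fact:gauss}(iii), this set has $\sigma\le\sqrt2$ and
$w=O(\sqrt q+\sqrt{r\ln k})=O(\sqrt q)$. Together with Lemma~\ref{lem:chaos}, this shows
\begin{equation}\label{eq:three}
\E\left[\theta_0+\Theta+\xi(\cX)\right]=O(\sqrt{q/m}).
\end{equation}

Now take any $\Pi\in\cF$ and let $R=(I-\Pi)A$, so that $\beta\le\|R\|_F$. For a block
$\Pi_l$ on $S=S_l$, put
\[
c_l=\|R_S\|_F^2+\|E_S\|_F^2+\beta^2/k,\qquad\text{so that}\qquad\sum_lc_l\le3\|R\|_F^2.
\]
Then $\|(I-\Pi_l)Z_S\|_F^2\le2c_l$. Apply Theorem~\ref{thm:rows} to $Z_S$, and replace each
selected row by a subspace $L_a$ that contains it. This gives $W\in\cW_{2r}$ with
$\|Z_SP_W^\perp\|_F^2\le4c_l$. Define
\[
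T=A_SP_W^\perp,\qquad D_l=R_SP_W+T.
\]
We have $\|T\|_F^2\le9c_l$ and $\|D_l\|_F^2\le10c_l$. Moreover $(I-\Pi_l)D_l=R_S$ and
$\Pi_lD_l=\Pi_lT$. In $\cX(ZP_W^\perp,EP_W^\perp,\beta)$ we have $\nu(S)^2\le5c_l$, so
\eqref{eq:pyth} and~\eqref{eq:block} give
\begin{equation}\label{eq:cluster}
|\err(R_S)|\le|\err(D_l)|+5c_l\,\xi(\cX).
\end{equation}

Row $i$ of $D_l$ has the form $x_i+e_i$, where $x_i$ is row $i$ of $Z$ plus a vector of $W$.
Thus $x_i$ lies in a member of $\cW_{2r+1}$, and
\[
|\err(x_i+e_i)|\le\theta_0\|x_i\|^2+2\theta_i\|x_i\|\|e_i\|+\theta_i\|e_i\|^2.
\]
Also $\sum_{i\in S}\|x_i\|^2\le(\|D_l\|_F+\|E_S\|_F)^2\le25c_l$. Sum over all rows, use the
Cauchy--Schwarz inequality, and substitute in~\eqref{eq:cluster}. The result is
\[
|\err(R)|\le\left(75\,\theta_0+19\,\Theta+15\,\xi(\cX)\right)\|R\|_F^2.
\]
The proposition follows from~\eqref{eq:three} and Markov's inequality.
\qed
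\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
Run Algorithm~\ref{alg} with $\epsilon/3$ in place of $\epsilon$. Members of $\cF$ have rank
at most $kr$. So Theorem~\ref{thm:sparse}, followed by Proposition~\ref{prop:hybrid} or
Proposition~\ref{prop:gauss}, gives~\eqref{eq:strong} with probability at least $0.94$. By
Fact~\ref{fact:cost}, the cost of a clustering is a minimum over a subset of $\cF$, and
this subset is the same for $A$ and $B$. Hence~\eqref{eq:red} holds with $\Delta=0$. For
linear subspaces, minimize instead over all blocks of rank at most $j_l$. After line~1 the
matrix has $\poly(kr/\epsilon)$ columns, so the other lines take
$n\cdot\poly(kr/\epsilon)$ time.
\qed

\section{Lower bounds for arbitrary embeddings}\label{sec:lower}
We use one kind of instance for few flats and another for many flats. In both, all that we
know about $B$ is~\eqref{eq:red}.

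\subsection{Few flats}
The instance is a regular simplex, whose clusters have perfectly flat spectra. The next
lemma shows that a Gram matrix of low rank cannot imitate this on every partition. Its
proof is in the appendix. Given a matrix $M$ and a partition of its indices, the
\emph{inner part} of $M$ is obtained by setting to zero the diagonal and all entries that
join different groups.

\begin{lemma}\label{lem:spread}
Let $p=\kappa\rho$ with integers $\kappa\ge1$ and $\rho\ge2$. Let $M$ be a positive
semidefinite $p\times p$ matrix of rank at most $p/2000$ and trace at least $3p/4$. Suppose
any $p/16$ or fewer diagonal entries sum to at most $p/4$. Consider partitions into
$\kappa$ groups of size $\rho$.
\begin{enumerate}
\item[(a)] For some partition, the Euclidean norms of the rows of the inner part $Y$ sum to
at least $p/(64\sqrt\kappa)$.
\item[(b)] If $\|M\|_2\le2\sqrt\kappa$, then for some partition
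$\|Y\|_*\ge p/(64\sqrt\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:few}
Let $\alpha=10^{-4}$ and $\alpha_1=\alpha^2/4$. If $\epsilon\sqrt k\le\alpha_1$, then
$m^*(k,j,\epsilon)\ge\alpha_1r\sqrt k/\epsilon$.
\end{proposition}

\begin{proof}
Let $\kappa=k$ if $j\ge1$, and $\kappa=\lfloor k/2\rfloor\ge k/3$ if $j=0$. Put
$\rho=\lfloor\alpha r\sqrt k/(2\kappa\epsilon)\rfloor$, $p=\kappa\rho$ and $N=2p$. Then
\[
\rho\ge r/\alpha,\qquad\epsilon N\le\alpha r\sqrt k,\qquad\alpha p\ge\alpha_1r\sqrt k/\epsilon.
\]
Let $A$ be the $N\times N$ identity matrix. Suppose it has an $\epsilon$-reduction $B$ of
dimension at most $\alpha p$. We may translate the rows $b_i$ of $B$ so that they sum to zero.

A part with $s$ points and dimension $i$ costs $\max\{s-1-i,0\}$ in $A$, so every
clustering costs at most $N$. Subtracting two instances of~\eqref{eq:red} eliminates
$\Delta$ and gives the following.
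\begin{quote}
$(*)$ The difference in cost between any two clusterings is the same for $A$ and $B$, up to
an error of $2\epsilon N$.
\end{quote}

\emph{Step 1: the scale of $B$.}
Let $t=(k-1)r$. Then $t\le p/8$, and $\delta:=2\epsilon N/t\le4\alpha/\sqrt k$. Any set $J$
of $t$ points can be split into $k-1$ parts that have cost zero in dimension $j$. Give the
remaining points dimension $0$, and compare with a single part of dimension $0$. By $(*)$,
\begin{equation}\label{eq:scale}
\cost_0(B)-\cost_0(B_{J^c})=\sum_{i\in J}\|b_i\|^2+\frac{\|\sum_{i\in J}b_i\|^2}{N-t}
=(1\pm\delta)\,t.
\end{equation}
By averaging, any $s\ge t$ rows have total squared norm at most $(1+\delta)s$. In
particular, any $p/8$ or fewer rows have total squared norm at most $p/4$.

Let $\mu$ be the mean of $\|b_i-b_{i'}\|^2/2$ over distinct $i,i'$. A random set of $s$ rows
has expected $\cost_0$ equal to $(s-1)\mu$. Averaging~\eqref{eq:scale} over $J$ therefore
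gives $\mu\ge1-\delta$. So the rows can be arranged in $p$ pairs $\{b,b'\}$ such that the
vectors $u=(b-b')/\sqrt2$ have mean squared norm at least $1-\delta$. Let $M_0$ be the Gram
matrix of $u_1,\dots,u_p$. Its rank is at most $\alpha p$ and its trace is at least
$(1-\delta)p$. Since $\|u\|^2\le\|b\|^2+\|b'\|^2$, it satisfies the condition on diagonal
entries in Lemma~\ref{lem:spread}.

\emph{Step 2: the case $j\ge1$.}
Let a part consist of the pairs indexed by $S$. The vectors $u_i$, $i\in S$, are combinations
of its rows with orthonormal coefficient vectors that sum to zero. By Fact~\ref{fact:cost},
raising the dimension of this part from $0$ to $j$ lowers its cost in $B$ by at least
$\tp_j(M_0[S])$. In $A$ the decrease is at most $j$. So by $(*)$, every partition of the
pairs into $k'\le k$ groups, each with at least $j$ pairs, satisfies
\begin{equation}\label{eq:top}
\sum_l\tp_j(M_0[S_l])\le k'j+2\epsilon N.
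\end{equation}

Let $M$ be $M_0$ with its $j$ largest eigenvalues replaced by zero. Taking $k'=1$
in~\eqref{eq:top}, and using $r\le2j$ and $p\ge kr/\alpha$, we get
\[
\|M\|_2\le1+\frac{2\epsilon N}{j}\le2\sqrt k,\qquad
\tr M\ge(1-\delta)p-j-2\epsilon N\ge\left(1-\frac{7\alpha}{\sqrt k}\right)p.
\]
Since $0\preceq M\preceq M_0$, Lemma~\ref{lem:spread}(b) applies to $M$. Let $S_1,\dots,S_k$
be the resulting partition and $Y$ the inner part.

Fix a group $S$, and let $Q=M[S]-(\tr M[S]/\rho)I$. The function $i\mapsto\tp_i(Q)$ is
concave, vanishes at $0$ and $\rho$, and has maximum $\|Q\|_*/2$. As $j\le\rho/2$, it follows
that $\tp_j(Q)\ge j\|Q\|_*/(2\rho)$. Removing the diagonal at most doubles the nuclear norm,
so $\|Y[S]\|_*\le2\|Q\|_*$. Summing over the groups,
\[
\sum_l\tp_j(M_0[S_l])\ge\frac j\rho\left(\tr M+\frac{\|Y\|_*}{4}\right)
\ge kj+\left(\frac1{256}-7\alpha\right)j\sqrt k.
\]
By~\eqref{eq:top} the left side is at most $kj+4\alpha j\sqrt k$. This is a contradiction,
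because $11\alpha<1/256$.

\emph{Step 3: the case $j=0$.}
Apply Lemma~\ref{lem:spread}(a) to $M_0$. For a group $S$, a vector $x\in\{\pm1\}^S$ splits
its $2\rho$ points into two equal parts, with $x_i$ choosing which member of pair $i$ goes
to the first part. The split lowers the cost in $B$ by
\[
\frac1\rho\Big\|\sum_{i\in S}x_iu_i\Big\|^2=\frac1\rho\left(\tr M_0[S]+x^TY[S]x\right).
\]
In $A$ the decrease does not depend on $x$.

For $I\subseteq S$, reversing the signs on $I$ changes $x^TY[S]x$ by
$4|\sum_{i\in I}x_i\sum_{a\in S\setminus I}Y_{ia}x_a|$. Choose $I$ and the signs outside $I$
uniformly at random. Then choose the signs on $I$ to make every term nonnegative. By
Khintchine's inequality~\cite{Szarek76} and Jensen's inequality, the expected change is at
least
\[
\frac{4}{\sqrt2}\,\E\sum_{i\in I}\Big(\sum_{a\in S\setminus I}Y_{ia}^2\Big)^{1/2}
\ge\frac12\sum_{i\in S}\Big(\sum_{a\in S}Y_{ia}^2\Big)^{1/2}.
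\]
Now maximize $x^TY[S]x$ in every group, and then minimize it in every group. This gives two
clusterings with $2\kappa\le k$ parts and equal cost in $A$. Their costs in $B$ differ by at
least $p/(128\rho\sqrt\kappa)=\sqrt\kappa/128$. That exceeds $2\alpha\sqrt k\ge2\epsilon N$,
contrary to $(*)$.
\qed
\end{proof}

\subsection{Many flats}
Now the points lie on $k-1$ flats, which leaves one spare part for testing any subset. We
use these tests to make the embedding linear. We then show that it must preserve the lengths
of sums of about $j/2$ vectors taken from different flats.

\begin{proposition}\label{prop:many}
Let $j\ge4$, $t=\lfloor j/2\rfloor$ and $\epsilon\le1/2$. Let $b,K$ be positive integers
such that either \emph{(I)} $b=t$ and $K=k-1$, or \emph{(II)} $Kb\,5^b\le k-1$. Then
\[
m^*(k,j,\epsilon)\ge\frac b{64}\min\left\{K,\ \frac{t-1}{\epsilon^2}\right\}.
\]
\end{proposition}

\begin{proof}
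Work in the orthogonal sum $H\oplus V_1\oplus\dots\oplus V_K$, with $H=\R^t$ and each
$V_a=\R^b$. We choose at most $k-1$ subspaces $L$, each of dimension at most $t$ and each
inside some $V_a$. In case (I) they are the $V_a$ themselves. In case (II), take a
$\frac12$-net of at most $5^b$ points on the unit sphere of each $V_a$. With
$e_1,\dots,e_b$ the basis of $V_a$, choose
\[
L=\spn(u_1e_1+\dots+u_{i-1}e_{i-1},\ e_i)\qquad\text{for each net point $u$ and each }i\le b.
\]
Call a vector \emph{available} if it lies in a chosen $L$. In both cases the basis vectors of
the $V_a$ are available. Also, for every $y\in V_a$ there is an available $x\in V_a$ with
\begin{equation}\label{eq:net}
\|x\|=\|y\|,\qquad\langle x,y\rangle\ge\|y\|^2/2.
\end{equation}
Let $\Omega$ be the union of the flats $H\oplus L$. Each has dimension at most $2t\le j$.
Write $m=m^*(k,j,\epsilon)$.

\emph{Step 1: an embedding of $\Omega$.}
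Take a finite subset of $\Omega$ containing $0$, and an $\epsilon$-reduction $f$ of it into
$\R^m$, translated so that $f(0)=0$. Assigning each point to a flat that contains it gives
a clustering of cost zero. Hence $\Delta=0$, and each of its parts has cost zero after
applying $f$. Moving a subset $S$ to the spare part shows that
\begin{equation}\label{eq:subset}
\cost_i(f(S))=(1\pm\epsilon)\,\cost_i(S)\qquad\text{for }0\le i\le j.
\end{equation}
For $|S|=2$ and $i=0$ this says that squared distances are preserved within $1\pm\epsilon$.
In particular $\|f(x)\|\le2\|x\|$.

By Tychonoff's theorem, the maps $f:\Omega\to\R^m$ with $\|f(x)\|\le2\|x\|$ form a compact
space. Each condition~\eqref{eq:subset} is closed, and any finitely many can be satisfied
together. So one map $f$ satisfies~\eqref{eq:subset} for all finite $S\subseteq\Omega$.

\emph{Step 2: $f$ is linear.}
The map $f$ is bi-Lipschitz. By~\eqref{eq:subset} with $i=1$, three points are collinear
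exactly when their images are. So $f$ sends each line in a flat $H\oplus L$ to an unbounded
subset of a line. Parallel lines in this flat stay at bounded distance, so their images lie
on parallel lines.

Let $x,y\in H\oplus L$ be linearly independent. Then $f(x)$ and $f(y)$ are independent. The
vector $f(x+y)-f(x)$ is a multiple of $f(y)$, and $f(x+y)-f(y)$ is a multiple of $f(x)$.
Therefore $f(x+y)=f(x)+f(y)$. By continuity, $f$ is linear on $H\oplus L$.

Let $\Lambda$ be the linear map that agrees with $f$ on the basis vectors of $H$ and the
$V_a$. Then $f=\Lambda$ on $\Omega$. This is immediate in case (I). In case (II) it follows
by induction on $i$, since the $i$-th subspace chosen for $u$ contains $u_1e_1+\dots+u_ie_i$.

\emph{Step 3: sums of available vectors.}
Let $F$ be the restriction of $P_{\Lambda H}^\perp\Lambda$ to $V_1\oplus\dots\oplus V_K$. We
claim that
\begin{equation}\label{eq:rip}
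\|Fv\|^2=(1\pm\epsilon)\|v\|^2\qquad\text{if $v=v_1+\dots+v_t$ with every $v_s$ available.}
\end{equation}
Let $h_1,\dots,h_t$ be the basis of $H$. Put $h_0=0$, $h_{t+1}=h_1+\dots+h_t$ and
$v_0=v_{t+1}=0$. For $\tau>0$, let $S_\tau\subseteq\Omega$ consist of the $t+2$ points
$\tau h_s+v_s$. By Fact~\ref{fact:cost},
\[
\cost_t(\Lambda S_\tau)=\min\Big\{\Big\|\tau\sum_sy_s\Lambda h_s+\sum_sy_s\Lambda v_s\Big\|^2:\
\|y\|=1,\ \sum_sy_s=0\Big\}.
\]
Since $\Lambda$ is injective on $H$, the map $y\mapsto\sum_sy_s\Lambda h_s$ sends the vectors
of sum zero onto $\Lambda H$. Its kernel there is spanned by $y^*=(1-t,1,\dots,1,-1)$, and
$\sum_sy^*_sv_s=v$.

The choice $y=y^*/\|y^*\|$ shows that the minimum stays bounded as $\tau\to\infty$. So the
minimizers approach $\pm y^*/\|y^*\|$. Projecting orthogonally to $\Lambda H$ then shows that
the lower limit is at least $\|Fv\|^2/\|y^*\|^2$. Conversely, choose $z$ of sum zero with
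$\sum_sz_s\Lambda h_s=-P_{\Lambda H}\Lambda v$. The normalized vectors $y^*+z/\tau$ attain this
value in the limit. Hence
\[
\cost_t(\Lambda S_\tau)\longrightarrow\|Fv\|^2/\|y^*\|^2.
\]
The same argument for the identity map gives $\cost_t(S_\tau)\to\|v\|^2/\|y^*\|^2$.
So~\eqref{eq:rip} follows from~\eqref{eq:subset}.

\emph{Step 4: the rank of $F$.}
Assume $m\le Kb/16$, as otherwise we are done. The matrix $M=F^TF$ has order $Kb$ and rank at
most $m$. By~\eqref{eq:rip} its diagonal entries are at least $1/2$. By
Fact~\ref{fact:rank},
\[
\|M-I\|_F^2\ge\tfrac12\|M\|_F^2-Kb\ge\frac{(Kb)^2}{8m}-Kb\ge\frac{(Kb)^2}{16m}.
\]
So for some basis vector $e$, the vector $y=(M-I)e$ has $\|y\|^2\ge Kb/(16m)$. Let
$s=\min\{t-1,K\}$, and take the $s$ longest components of $y$ in the spaces $V_a$. Replace
each by an available vector as in~\eqref{eq:net}, and let $x$ be the sum. Then
\[
\|x\|^2\ge\frac{sb}{16m},\qquad x^T(M-I)e\ge\frac{\|x\|^2}{2}.
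\]
Every vector of $\spn(e,x)$ is a sum of at most $t$ available vectors. So~\eqref{eq:rip}
gives $|x^T(M-I)e|\le\epsilon\|x\|$. Hence $\|x\|\le2\epsilon$ and $m\ge sb/(64\epsilon^2)$,
which implies the claim.
\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
Take $\epsilon_0=\alpha_1/2$, and let $k_0=\lfloor\alpha_1^2/\epsilon^2\rfloor\ge4$. If
$k\le k_0$, then $kr\le r\sqrt k/\epsilon$, and Proposition~\ref{prop:few} gives the first
bound. If $k>k_0$, then $r\sqrt k/\epsilon=O(kr)$, so it suffices to show
$m^*=\Omega(\min\{kr,r^2/\epsilon^2\})$. For $j\ge4$ this is case (I) of
Proposition~\ref{prop:many}. For $j\le3$, note that $m^*$ is nondecreasing in $k$.
Proposition~\ref{prop:few} with $k_0$ then gives $m^*=\Omega(1/\epsilon^2)$, as required.

Now let $k\ge(r/\epsilon^2)^2$. The first bound gives $m^*=\Omega(r^2/\epsilon^2)$, so it
remains to show $m^*=\Omega(r\ln k/\epsilon^2)$. For $j\ge4$, use case (II) of
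Proposition~\ref{prop:many} with $b=\lfloor(\ln k)/10\rfloor$ and
$K=\lceil\sqrt k\rceil\ge r/\epsilon^2$. This is allowed because $b\,5^b\le k^{1/4}$ and
$k\ge\epsilon_0^{-4}$.

For $j\le3$, take the $k$ points of Theorem~\ref{thm:LN}. The clustering into singletons
forces $\Delta=0$. Merging two singletons shows that a reduction preserves every squared
distance within $1\pm\epsilon$. Since $\epsilon^2k\ge\sqrt k$, we get
$m^*=\Omega(\ln k/\epsilon^2)$.
\qed

\medskip
\noindent\textbf{Comparison with earlier reductions:}
Since $q=O(kr^2)$, the dimension in Theorem~\ref{thm:upper} is always $O(kr/\epsilon)$, the
bound of~\cite{CEMMP15}. For $j=0$ the two theorems give the following. It improves on both
$k/\epsilon$ and $\log(k/\epsilon)/\epsilon^2$ when $1\ll k\ll1/\epsilon^2$.

\begin{corollary}
For $k\ge2$ and $0<\epsilon\le\epsilon_0$, the dimension $m^*(k,0,\epsilon)$ needed for
$k$-means is
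\[
O\left(\min\left\{\frac{\sqrt{k\ln k}}{\epsilon},\ \frac{\ln k}{\epsilon^2}\right\}\right)
\quad\text{and}\quad
\Omega\left(\min\left\{\frac{\sqrt k}{\epsilon},\ \frac1{\epsilon^2}\right\}\right).
\]
\end{corollary}
The additive term $k$ can be dropped from the upper bound because
$k\le\sqrt{k\ln k}/\epsilon$ whenever the first term attains the minimum.

\section{Conclusion and open problems}\label{sec:conclusion}
For $k\ge2$ and small $\epsilon$, we determined the dimension needed to preserve all
$(k,j)$-clustering costs, up to a factor $O(1+(\ln k)/r)$. A low-rank approximation combined
with a random projection of its residual attains this dimension. In the worst case, no
embedding improves on it by more than that factor.

Three questions remain. First, we have not closed the logarithmic gap when $r<\ln k$ and
$k<(r/\epsilon^2)^2$. Second, we do not know whether Theorem~\ref{thm:lower} survives if every
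part must be fitted in dimension exactly $j$. Third, our proofs rely on squared distances,
and it would be interesting to know whether other powers show the same three regimes.

\appendix
\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:chaos}:}
For a unit vector $u$ and $X\in\cX$, the matrix with first row $u^TX$ and all other rows zero
belongs to $\cX$. This gives $w_1\le w$.

Let $G'$ be an independent copy of $G$. Then $G_1=(G+G')/\sqrt2$ and $G_2=(G-G')/\sqrt2$ are
independent copies of $G$, and $\|XG\|_F^2-\|XG'\|_F^2=2\zeta_X$, where
$\zeta_X=\langle XG_1,XG_2\rangle$. Jensen's inequality, the symmetry of $G_1$ and the fact
that $0\in\cX$ give
\[
\E\,\xi(\cX)\le2\,\E\sup_X|\zeta_X|\le4\,\E\sup_X\zeta_X.
\]
Condition on $G_2$, and let $s=\sup_X\|XG_2\|_2$. The process
$\zeta_X=\langle G_1,X^TXG_2\rangle$ is Gaussian. From
$X^TX-Y^TY=X^T(X-Y)+(X-Y)^TY$ we obtain
\[
\E(\zeta_X-\zeta_Y)^2\le\frac2m\left(\sigma^2\|(X-Y)G_2\|_F^2+s^2\|X-Y\|_F^2\right).
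\]
The right side is the squared increment of the process
\[
\sqrt{2/m}\,\left(\sigma\langle\Gamma_1,XG_2\rangle+s\langle\Gamma,X\rangle\right),
\]
where $\Gamma_1$ is an independent $r\times m$ standard Gaussian matrix. Apply
Fact~\ref{fact:gauss}(i), and then average over $G_2$:
\[
\E\sup_X\zeta_X\le\sqrt{2/m}\left(\sigma\,\E\sup_X\langle\Gamma_1G_2^T,X\rangle+w\,\E s\right).
\]
Given $\Gamma_1$, the matrix $\Gamma_1G_2^T$ is distributed as $Q\Gamma$, where
$Q=(\Gamma_1\Gamma_1^T/m)^{1/2}$. Also $\langle Q\Gamma,X\rangle=\langle\Gamma,QX\rangle$ and
$QX/\|Q\|_2\in\cX$. So the first expectation on the right is at most
$w\,\E\|Q\|_2\le w(1+\sqrt{r/m})\le2w$. Finally, Fact~\ref{fact:gauss}(ii), applied to the
vectors $X^Tu$ with $X\in\cX$ and $\|u\|=1$, gives $\E s\le\sigma+w_1/\sqrt m$.
\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:width}:}
Let $X=U^T(Z+E)_S/\nu(S)$. Then $\|X\|_F\le(\|Z_S\|_F+\|E_S\|_F)/\nu(S)\le\sqrt2$. Since
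$\|U\|_F\le\sqrt r$,
\[
\langle\Gamma,X\rangle\le\sqrt r\left(\frac{\|Z_S\Gamma^T\|_F}{\nu(S)}
+\frac{\|E_S\Gamma^T\|_F}{\nu(S)}\right).
\]
The first ratio is at most the largest operator norm of $\Gamma$ on one of the $k$ subspaces.
By Fact~\ref{fact:gauss}(ii) and (iii), this has expectation at most $2\sqrt r+\sqrt{2\ln k}$.

The second ratio vanishes if $\beta=0$, so assume $\beta>0$. Let $\tau=2r+4\ln k$. With $e_i$
the rows of $E$, put
\[
\Xi=\sum_i\max\left\{\|e_i\Gamma^T\|^2-\tau\|e_i\|^2,\ 0\right\}.
\]
A chi-squared variable $\chi$ with $r$ degrees of freedom satisfies
\[
\E\max\{\chi-\tau,0\}\le4\,\E e^{(\chi-\tau)/4}=4\cdot2^{r/2}e^{-\tau/4}\le4/k.
\]
Hence $\E\,\Xi\le4\beta^2/k$. For all $S$ simultaneously,
\[
\frac{\|E_S\Gamma^T\|_F^2}{\nu(S)^2}\le\frac{\tau\|E_S\|_F^2+\Xi}{\nu(S)^2}
\le\tau+\frac{k\,\Xi}{\beta^2}.
\]
So the supremum of the second ratio has expectation at most $\sqrt{\tau+4}$, and
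$w=O(\sqrt q)$. If $Z=0$, then $\|Xg\|\le\|E_Sg\|/\nu(S)$. The last estimate with $r=1$ then
gives $w_1=O(\sqrt{\ln k})$.
\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:spread}:}
Since $M\ne0$, we have $p\ge2000$. Take a maximal matching among the pairs $\{a,b\}$ with
$|M_{ab}|>1/\sqrt\kappa$.

Suppose first that it has at least $p/128$ edges. The groups have room for
$\kappa\lfloor\rho/2\rfloor\ge p/3$ disjoint edges, so we can place $\lceil p/128\rceil$
matching edges inside groups. Then at least $p/64$ rows of $Y$ have norm at least
$1/\sqrt\kappa$, which proves (a). The symmetric matrix that holds the signs of these entries
has operator norm one. Its inner product with $Y$ is at least $p/(64\sqrt\kappa)$, which
proves (b).

Now suppose the matching has fewer than $p/128$ edges. Delete its vertices and all indices
$a$ with $M_{aa}>16$. By the hypothesis on the diagonal, there are fewer than $p/64$ of the
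latter. The remaining set $J_0$ misses fewer than $p/32$ indices, and the off-diagonal
entries of $M[J_0]$ have absolute value at most $1/\sqrt\kappa$.

We next remove unusually heavy rows. Let $\ell=\lfloor p/32\rfloor\ge p/64$. Given $J_i$, let
$\Phi_i$ be the squared Frobenius norm of the off-diagonal part of $M[J_i]$, and let $v_i$ be
the largest squared norm of a row of that part. Remove the index of such a row to get
$J_{i+1}$. For $i\le\ell$ the set $J_i$ misses at most $p/16$ indices, so
$\tr M[J_i]\ge p/2$. By Fact~\ref{fact:rank},
\[
\Phi_i\ge500p-256p\ge p.
\]
Since $\Phi_{i+1}=\Phi_i-2v_i$,
\[
\sum_{i<\ell}\frac{2v_i}{\Phi_i^2}\le\sum_{i<\ell}\left(\frac1{\Phi_{i+1}}-\frac1{\Phi_i}\right)
\le\frac1p.
\]
So for some $i$, the values $\Phi=\Phi_i$ and $v=v_i$ satisfy
\begin{equation}\label{eq:regular}
\Phi^2/v\ge2p\ell\ge p^2/32,\qquad v\ge\Phi/p\ge1.
\end{equation}
Let $H$ be the off-diagonal part of this $M[J_i]$, padded with zeros to order $p$.

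Choose the partition uniformly at random, and let $Y'$ be the inner part of $H$. It is a
padded principal submatrix of $Y$, so it suffices to prove the bounds for $Y'$. Any $s$
distinct indices fall in one group with probability at most $\kappa^{1-s}$. For $s=2$ the
probability is $(\rho-1)/(p-1)\ge1/(2\kappa)$. Writing $Y'_a$ for row $a$, and using
$\sum_{a,b}H_{ab}^4\le\Phi/\kappa$, we get
\[
\E\|Y'\|_F^2\ge\frac{\Phi}{2\kappa},\qquad
\E\sum_a\|Y'_a\|^4\le\frac{v\Phi}{\kappa^2}+\frac{\Phi}{\kappa^2}\le\frac{2v\Phi}{\kappa^2}.
\]

For (b), expand $\tr(Y'^4)$ over closed walks of length four. Walks on two or three distinct
indices have nonnegative weights in $H$. Their total weights are at most $\Phi/\kappa$ and
$2v\Phi$, respectively. Walks on four distinct indices all survive with the same probability,
and their total weight is at most $\tr(H^4)\le\|H\|_2^2\Phi$. The matrix $H$ is a difference of
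two positive semidefinite matrices of norm at most $\|M\|_2$, so $\|H\|_2^2\le4\kappa$.
Therefore
\[
\E\,\tr(Y'^4)\le\frac{\Phi}{\kappa^2}+\frac{2v\Phi}{\kappa^2}+\frac{4\Phi}{\kappa^2}
\le\frac{7v\Phi}{\kappa^2}.
\]

Let $x_1,\dots,x_p$ be the row norms of $Y'$ for (a), and its singular values for (b). In both
cases, H\"older's inequality and~\eqref{eq:regular} give
\[
\E\sum_ax_a\ge\frac{\left(\E\sum_ax_a^2\right)^{3/2}}{\left(\E\sum_ax_a^4\right)^{1/2}}
\ge\frac{\Phi}{\sqrt{56\,v\kappa}}\ge\frac{p}{43\sqrt\kappa}.
\]
Some partition attains at least this expectation.
\qed

\end{document}
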